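# The Price of Ignorability: Global Maximum Likelihood with Simulated Missing Data in Time $p^{\Theta(\log 1/\alpha)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo EM and stochastic surrogate methods such as MISSO fit a model to incomplete records by simulating the missing values. Their general guarantees stop at stationary points. We determine the cost of reaching the global optimum. The records follow a well-conditioned exponential family with $p$ parameters. Entries are missing at random under an unknown, arbitrary mechanism, and the complete records carry a fraction $\alpha$ of the information. Using the same simulator as Monte Carlo EM, we compute the global maximum likelihood estimate in polynomial time from any sample of size at least $p^{O(\log 1/\alpha)}$. We then show that, if sparse parity with noise is hard, every estimator needs time $p^{\Omega(\log 1/\alpha)}$, although $\mathrm{poly}(p,1/\alpha)$ records suffice statistically. The lower bound is unconditional for statistical query algorithms.

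## 1 Introduction

We study the constrained finite-sum problem

$$\min_{\theta\in\Theta}\ \mathcal L(\theta):=\frac1n\sum_{i=1}^n\mathcal L(\theta;O_i),\tag{1}$$

where $\Theta\subset\mathbb R^p$ is convex and compact, and $\mathcal L(\theta;O_i)$ is the negative log-likelihood of the observed part $O_i$ of a record. When entries are *missing at random* (MAR), the mechanism that hides them can be ignored, and the solution of (1) is a valid estimator (Rubin, 1976). However, (1) is nonconvex and can have several local minima, even for bivariate Gaussians (Hoşten & Sullivant, 2007).

The standard tools are EM (Dempster et al., 1977) and its Monte Carlo version (Wei & Tanner, 1990). The MISSO method of Karimi et al. (2022) places them in the incremental majorization-minimization framework of Mairal (2015). It reaches an approximate stationary point in finite time, and is applied there to medical records with missing covariates. Yet the statistical case for ignoring the mechanism rests on the *global* minimizer. Local analyses of EM (Balakrishnan et al., 2017) need a good starting point, and the complete records, being a biased sample, need not provide one.

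Other results leave this question open. Zou et al. (2026) give statistical rates for sieve maximum likelihood under general MAR. Inverse probability weighting needs a model of the mechanism (Sun & Tchetgen Tchetgen, 2018), and the efficient Gaussian estimators of Bhattacharyya et al. (2025) take the mechanism as known. Fotakis et al. (2021) estimate a Gaussian mean from convex cells, and prove NP-hardness for nonconvex cells in a setting with no guarantee of complete records. Verchand et al. (2026) exhibit computational gaps when data are missing *not* at random.

We ask whether simulating missing values is enough to solve (1) globally, and at what cost. Our contributions are:

- We give an algorithm for every well-conditioned exponential family and every MAR mechanism whose complete records carry a fraction $\alpha$ of the information. It solves (1) globally, at a cost polynomial in $p$ with exponent $O(\log 1/\alpha)$; see Theorem 1.
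- We prove a matching lower bound on this exponent, even when every record is complete with probability at least $\alpha$; see Theorem 2. A mechanism can thus be ignorable statistically but not computationally.
- We show that the exponent must also grow polynomially with the condition number, as it does in our upper bound.

Section 2 presents the model and the algorithm, Section 3 its guarantee, and Section 4 the lower bounds. All proofs are in the appendix.

**Notations.** We write $[\![d]\!]=\{1,\dots,d\}$, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\mathsf B(\theta,r)$ for a closed ball. The letter $C$ denotes absolute constants that may change between occurrences. Costs count real arithmetic operations, and rounding errors are ignored.

## 2 Convex Lifting of the Incomplete Data Likelihood

A record $Z=(Z_1,\dots,Z_d)$ has coordinates in standard Borel spaces. Its law belongs to the family

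$$P_\theta(dz)=\exp\{\langle\theta,T(z)\rangle-A(\theta)\}\,\mu(dz),$$

where $\mu$ is a probability measure. The true parameter is $\theta_\star\in\Theta$. We observe $n$ independent copies of $O=(S,Z_S)$, where $S\subseteq[\![d]\!]$ is random, and set

$$\mathcal L(\theta;(S,z_S))=A(\theta)-\log\mathbb E_\mu\big[e^{\langle\theta,T(Z)\rangle}\mid Z_S=z_S\big].$$

Let $\iota=\mathbf 1\{S=[\![d]\!]\}$ indicate a complete record. Call $f$ *affine* if $f=c+\langle u,T\rangle$. The constants $\kappa\ge2$ and $\alpha\in(0,1/2]$ below are known.

**H1.** *$A$ is finite on a neighborhood of $\Theta^+:=\Theta+\kappa^{-1}(\Theta-\Theta)+\mathsf B(0,\kappa^{-1})$, and $\kappa^{-1}I\preceq\nabla^2A\preceq\kappa I$ on $\Theta^+$. On $\Theta$, both $\|\theta\|$ and $\|\nabla A(\theta)\|$ are at most $\kappa p$.*

**H2.** *Given $Z=z$, pattern $S$ occurs with probability $\pi_S(z_S)$, for unknown functions $\pi_S\ge0$ satisfying $\sum_S\pi_S(z_S)=1$ $\mu$-almost everywhere.*

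We write $\mathbb E_\theta$ for expectation over $(Z,O)$ when $Z\sim P_\theta$ and the mechanism is $\pi$, and $\mathbb E_\star$ for $\mathbb E_{\theta_\star}$. Under H2, the law of $Z$ given $O$ is $P_\theta(\cdot\mid Z_S)$, whatever $\pi$ is.

**H3.** *Every affine $f$ satisfies $\mathbb E_\star[\iota f^2]\ge\alpha\,\mathbb E_\star[f^2]$.*

The usual positivity condition $\pi_{[\![d]\!]}\ge\alpha$ implies H3.

**H4.** *At unit cost, one can evaluate $T$, draw from $P_\theta$ or $P_\theta(\cdot\mid z_S)$ for $\theta\in\Theta$, and project onto the intersection of $\Theta$ with a ball.*

The likelihood is concave in the law of $Z$, a classical fact (Gill et al., 1997). Problem (1) is nonconvex because the family $\{P_\theta\}$ is not a convex set. We replace it by densities that are sums of squares relative to a reference law, following Gallant & Nychka (1987) and Marteau-Ferey et al. (2020). Their likelihood is estimated from one fixed set of imputations, as in Monte Carlo maximum likelihood (Geyer, 1994). The main point is that degree $O(\log 1/\alpha)$ suffices to enter a ball on which (1) is strongly convex.

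Fix a small absolute constant $c_0$, and then large absolute constants $C_1,C_2,C_3$, in that order. Set

$$R=\frac{c_0\alpha}{\kappa^4},\qquad\eta=(\alpha/\kappa)^{C_1},\qquad\nu=\lceil C_2\kappa^3\log(\kappa/\alpha)\rceil,\qquad D=(p+1)^\nu,$$

$$V=\alpha^{-6\kappa},\qquad M=\lceil(V/\eta)^\kappa\eta^{-2}\rceil,\qquad W=(\nu+1)^2(3\kappa^2p^2)^\nu .$$

Let $v(z)=(1,T(z))^{\otimes\nu}\in\mathbb R^D$ and $\mathcal K=\{\rho\in\mathbb R^{D\times D}:\rho\succeq0,\ \operatorname{tr}\rho\le1\}$.

---

**Algorithm 1** Lifted Monte Carlo likelihood.

Take three disjoint batches of $n'=\lfloor n/3\rfloor$ observations.

1. **Reference law.** Make one pass of projected stochastic gradient descent on $\Theta$ over the first batch. Use steps $\kappa/(\alpha t)$ and gradients $\iota_i(T(Z')-T(Z_i))$, where $Z'\sim P_\theta$. Call the result $\theta_0$.
2. **Features.** Let $H$ be $\eta I/(2W^2)$ plus the average of $vv^\top$ over $n'$ draws from $P_{\theta_0}$. Put $\phi=H^{-1/2}v$ and
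$$h_\rho=\eta+\phi^\top(\rho+\eta I/D)\,\phi .$$
3. **Convex program.** For each $O_i$ in the second batch, draw $Z_{i,1},\dots,Z_{i,M}$ independently from $P_{\theta_0}(\cdot\mid O_i)$. Compute an $\eta$-minimizer $\hat\rho\in\mathcal K$ of
$$-\frac1{n'}\sum_i\log\Big(\frac1M\sum_{j=1}^Mh_\rho(Z_{i,j})\Big).\tag{2}$$
4. **Rounding.** Fit $\hat c+\langle\hat u,T\rangle$ to $\log h_{\hat\rho}$ by least squares on the complete records of the third batch. Set $\Theta_1=\Theta\cap\mathsf B(\theta_0+\hat u,R/2)$.
5. **Refinement.** Run projected stochastic gradient descent on $\Theta_1$, with steps $4\kappa/(\alpha t)$ and gradients $T(Z')-T(Z'')$. Here $Z'\sim P_\theta$, $Z''\sim P_\theta(\cdot\mid O_i)$, and $i$ is uniform on $[\![n]\!]$.

---

**Example: Logistic Regression with Missing Covariates.** Let $Z=(X,Y)$, with $Y\in\{0,1\}$, have density proportional to

$$\exp\{-\tfrac12x^\top\Omega x+\beta^\top x+y(\delta_0+\delta^\top x)\}.$$

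Then $Y$ given $X$ follows a logistic regression, and $X$ given $Y$ is Gaussian. Suppose that $K^{-1}I\preceq\Omega\preceq KI$ and $\|\beta\|,\|\delta\|,|\delta_0|\le K$. The class means and the log-odds of the two classes are then bounded. The variance formula for Gaussian quadratic forms gives H1, with $\kappa$ depending only on $K$. Imputations are draws from a mixture of at most two Gaussians. The variant of Karimi et al. (2022), in which $X$ is marginally Gaussian, is not of this exponential form and is not covered here.

## 3 Convergence Analysis

**Stationarity measure.** We use the measure from the analysis of MISSO, relative to $\Theta_1$:

$$g_-(\theta)=\max\Big\{0,\ \sup_{\theta'\in\Theta_1\setminus\{\theta\}}\frac{\langle\nabla\mathcal L(\theta),\theta-\theta'\rangle}{\|\theta-\theta'\|}\Big\}.$$

---

**Theorem 1.** *Assume H1–H4. Let $n\ge(p+\nu)^{C_3\nu}$ and $\epsilon\in(0,1)$. With probability at least $4/5$:*

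1. *Problem (1) has a unique global minimizer $\hat\theta$. It lies in $\Theta_1$, and $\|\hat\theta-\theta_\star\|^2\le C\kappa^3p/(\alpha^2n)$.*
2. *Every $\theta\in\Theta_1$ satisfies $\|\theta-\hat\theta\|\le(4\kappa/\alpha)\,g_-(\theta)$.*
3. *Algorithm 1 returns a point within $\epsilon$ of $\hat\theta$, at total cost at most $n^C/\epsilon^2$.*

---

**Complexity.** For fixed $\kappa$ and $p\ge2+\log(1/\alpha)$, estimating $\theta_\star$ to accuracy $\epsilon$ takes time $p^{O(\log1/\alpha)}\,\mathrm{poly}(1/\epsilon)$. The number $M$ of imputations per record in (2) depends on none of $p$, $n$ and $\epsilon$. Markov chain samplers may replace exact ones, at a loss in success probability equal to the sum of their total variation errors.

**From stationarity to optimality.** By the second assertion, any method that makes $g_-$ small on $\Theta_1$ can replace Step 5. Guarantees of the type proved for MISSO thus become global guarantees.

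## 4 Matching Lower Bounds

In *$k$-sparse parity with noise*, one sees uniform vectors in $\{\pm1\}^m$. Each has a label that equals the product of $k$ unknown coordinates with probability $3/4$, and the task is to find those coordinates. The known algorithms take time $m^{\Theta(k)}$ (Valiant, 2015). The standard hardness hypothesis is that, for some $c>0$ and all large fixed $k$, time $\Omega(m^{ck})$ is necessary.

A *statistical query* algorithm (Kearns, 1998) sees the data only through expectations of $[-1,1]$-valued functions, each reported up to an adversarial error called the tolerance.

---

**Theorem 2.** *Let $k$ exceed an absolute constant, $m\ge2$ and $p=km$. In each of the following regimes there is an explicit exponential family, with a set of parameters and mechanisms satisfying H1–H4:*

*(a) $\kappa=6$, $\alpha=2^{-10k}$, and $\pi_{[\![d]\!]}\ge\alpha$ for every record;*

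*(b) $\kappa\le k^C$, $\alpha\ge k^{-C}$, and $\mathbb E_\star[\iota]\ge1/16$.*

*Consider an algorithm that, on all these instances, estimates $\theta_\star$ within $1/4$ with probability at least $1/2$.*

1. *If it runs in time $t$, then $k$-sparse parity with noise can be solved in time $2^{O(k)}\mathrm{poly}(m)\,t$.*
2. *If it uses $Q$ statistical queries of tolerance $\varsigma$, then $1+Q/\varsigma^2\ge m^k/2$.*

---

Under the hardness hypothesis, regime (a) requires time $p^{\Omega(\log1/\alpha)}$, which matches Theorem 1. Regime (b) requires time $p^{\kappa^{\Omega(1)}}$, although a constant fraction of the records is complete.

**Source of the difficulty.** The obstacle is not statistical: by Lemma 3 below, the minimizer of (1) is accurate once $n\ge(\kappa p/\alpha)^C$. Nor is it the scarcity of complete records alone. If the mechanism in (a) were known, reweighting those records would give a convex problem solvable in time $\mathrm{poly}(p,1/\alpha)$. In our construction the complete records are exactly uniform, and the evidence of their selection bias is hidden in a noisy parity.

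## 5 Conclusion

For well-conditioned exponential families, simulating the missing values suffices to maximize an ignorable likelihood globally. Under the sparse parity hypothesis, the optimal exponent of $p$ is of order $\log(1/\alpha)$. The lower bound is a worst case over families, and we do not claim it for Gaussians. The exact power of $\kappa$ in the exponent remains open.

# A Proofs of the Theoretical Results

## A.1 Proof of Theorem 1

**Preliminaries.** Let $\theta\in\Theta$, let $u$ be a unit vector, and put $X=\langle u,T-\nabla A(\theta)\rangle$. H1 gives $\mathbb E_\theta e^{\pm X/\kappa}\le e^{1/(2\kappa)}\le2$. Hence, for $q\ge1$,

$$\mathbb E_\theta|X|^q\le(C\kappa q)^q,\qquad\mathbb E_\theta\|T\|^q\le(C\kappa pq)^q,\qquad\mathbb E_\theta e^{\|T-\nabla A(\theta)\|/(2\kappa)}\le2\cdot5^p.\tag{3}$$

The last bound uses a $1/2$-net of the sphere. Consequently, every affine $f=c+\langle u,T\rangle$ satisfies

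$$\mathbb E_\theta f^2\ge\|u\|^2/\kappa,\qquad\mathbb E_\theta f^4\le C\kappa^6(\mathbb E_\theta f^2)^2.\tag{4}$$

We also use Lemma 1 of Rakhlin et al. (2012). For a $\lambda$-strongly convex function on a closed convex set, with unbiased gradient estimates of second moment at most $G^2$, projected stochastic gradient descent with steps $1/(\lambda t)$ satisfies

$$\mathbb E\|\theta_t-\theta_{\min}\|^2\le4G^2/(\lambda^2t).\tag{5}$$

All of $\kappa,1/\alpha,1/\eta,D,M,W$ are at most $(p+\nu)^{C\nu}$. Taking $C_3$ large therefore meets every sample size requirement below.

**The reference law.** Let $q=\mathbb E_\star\iota$, which is at least $\alpha$ by H3. Step 1 minimizes the $(q/\kappa)$-strongly convex function $F(\theta)=\mathbb E_\star[\iota(A(\theta)-\langle\theta,T\rangle)]$. By Jensen's inequality, its minimizer $\theta_c$ over $\Theta$ satisfies

$$\frac q{2\kappa}\|\theta_\star-\theta_c\|^2\le F(\theta_\star)-F(\theta_c)=q\,\mathbb E_\star\Big[\log\frac{dP_{\theta_c}}{dP_{\theta_\star}}\,\Big|\,\iota=1\Big]\le q\log\frac1q .$$

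By (3) and (5), $\|\theta_0-\theta_c\|\le1$ with probability at least $0.99$. Condition on such a $\theta_0$. Then

$$\|\theta_\star-\theta_0\|^2\le2+4\kappa\log(1/\alpha)\le\log V.$$

Write $\mathbb E_0=\mathbb E_{\theta_0}$ and $h_\star=dP_{\theta_\star}/dP_{\theta_0}=e^{f_\star}$, where $f_\star$ is affine. The convex function $\zeta\mapsto\log\mathbb E_0h_\star^\zeta$ vanishes at $0$ and $1$. By H1, its second derivative is at most $\kappa\log V$ on $[-1/\kappa,1+1/\kappa]$. Thus

$$\mathbb E_0h_\star^\zeta\le V\quad\text{for all }\zeta\in[-1/\kappa,\,1+1/\kappa].\tag{6}$$

For any function $h$, let $\bar h(O)=\mathbb E_0[h\mid O]$. Then $\bar h_\star$ is the density of $O$ under $\theta_\star$ relative to $\theta_0$. By (6) and Jensen's inequality, both $\mathbb E_\star h_\star^{1/\kappa}$ and $\mathbb E_\star\bar h_\star^{1/\kappa}$ are at most $V$. With $\Lambda=\log(1/\eta)+\kappa\log V$, Markov's inequality gives

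$$\mathbb E_\star\log_+^4(h_\star/\eta)+\mathbb E_\star\log_+^4(\bar h_\star/\eta)\le C\Lambda^4.\tag{7}$$

Define $\mathsf d(h)=\mathbb E_0[\iota(\sqrt h-\sqrt{h_\star})^2]$. We use three lemmas, proved in A.3–A.5.

**Lemma 1.** *There is $w\in\mathbb R^D$ with $\|w\|\le W$ and $\mathbb E_0(\langle w,v\rangle-\sqrt{h_\star})^2\le\eta^2$.*

**Lemma 2.** *With probability at least $0.97$, $\mathsf d(h_{\hat\rho})\le C\Lambda\sqrt\eta$.*

**Lemma 3.** *Let $n\ge(\kappa p/\alpha)^C$ and $b=C\kappa(p+\log n)$. With probability at least $0.97$ over the observations:*

*(i) On $\Theta\cap\mathsf B(\theta_\star,R)$, we have $\nabla^2\mathcal L\succeq\frac\alpha{4\kappa}I$, and $\mathbb E_\theta[\|T-\nabla A(\theta_\star)\|^2\mid O_i]\le b^2$ for all $i$.*

*(ii) Every minimizer of (1) lies in $\mathsf B(\theta_\star,R/4)$.*

**Rounding.** Let $\psi=\log(h_{\hat\rho}/h_\star)$, so that $\mathsf d(h_{\hat\rho})=\mathbb E_\star[\iota(e^{\psi/2}-1)^2]$. We have

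$$|e^{t/2}-1|\ge|t|/3\ \text{ for }t\ge-1,\qquad|e^{t/2}-1|\ge1/3\ \text{ for }t<-1.\tag{8}$$

Since $h_{\hat\rho}\ge\eta$, the negative part of $\psi$ is at most $\log_+(h_\star/\eta)$. Split at $\psi=-1$, and apply Cauchy–Schwarz and (7) to the lower part:

$$\mathbb E_\star[\iota\psi^2]\le9\,\mathsf d(h_{\hat\rho})+C\Lambda^2\sqrt{\mathsf d(h_{\hat\rho})}\le C\Lambda^3\eta^{1/4}.$$

On the independent third batch, each of the following holds with probability at least $0.99$:

$$\frac1{n'}\sum_i\iota_i\psi(Z_i)^2\le C\Lambda^3\eta^{1/4},\qquad\frac1{n'}\sum_i\iota_if(Z_i)^2\ge\frac\alpha2\,\mathbb E_\star f^2\ \text{ for all affine }f.$$

The first is Markov's inequality. For the second, take an $\mathbb E_\star$-orthonormal basis of affine functions. By (4), the empirical Gram matrix has mean squared error at most $C\kappa^6p^2/n'$, and H3 bounds its mean from below.

The least squares error $\hat c+\langle\hat u,T\rangle-f_\star$ is the empirical projection of $\psi$ onto the affine functions. Hence, by (4),

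$$\|\theta_0+\hat u-\theta_\star\|^2\le C(\kappa/\alpha)\Lambda^3\eta^{1/4}.$$

Since $\Lambda\le7C_1\kappa^2\log(\kappa/\alpha)$, this is at most $(R/4)^2$ for large $C_1$. Therefore

$$\Theta\cap\mathsf B(\theta_\star,R/4)\subseteq\Theta_1\subseteq\mathsf B(\theta_\star,R).$$

**Conclusion.** By Lemma 3, $\Theta_1$ contains every global minimizer, and $\mathcal L$ is strongly convex on it. So $\hat\theta$ is unique, and

$$\langle\nabla\mathcal L(\theta),\theta-\hat\theta\rangle\ge\frac\alpha{4\kappa}\|\theta-\hat\theta\|^2\quad\text{for all }\theta\in\Theta_1.$$

This proves assertion 2. The score $\nabla\mathcal L(\theta_\star;O)=\nabla A(\theta_\star)-\mathbb E_\star[T\mid O]$ is centered, with second moment at most $\kappa p$. Taking $\theta=\theta_\star$ and applying Markov's inequality gives the bound in assertion 1 with probability at least $0.99$.

The gradients in Step 5 are unbiased, with second moment at most $Cb^2$. By (5), $Cb^2\kappa^2/(\alpha\epsilon)^2$ steps suffice with probability at least $0.99$. Objective (2) is convex, and it is $(D/\eta)$-Lipschitz by (9) below. The projected subgradient method therefore completes Step 3 in $O(D^2/\eta^4)$ iterations. This gives the cost bound. The failure probabilities sum to at most $0.11$. $\square$

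## A.2 Proof of Theorem 2

The notation introduced here is local to A.2 and A.6. That marginalization can create a noisy parity is known (Mossel & Roch, 2005). The new difficulty is that the complete records must not reveal it.

**Parity in row form.** For $J=(j_1,\dots,j_k)\in[\![m]\!]^k$ and $w=(r,b)\in\mathcal W:=\{\pm1\}^{k\times m}\times\{\pm1\}$, let

$$\chi(w)=b\prod_{i=1}^kr_{i,j_i}.$$

A *row example* has density $1+\chi/2$ relative to the uniform law on $\mathcal W$.

To convert ordinary sparse parity examples, color the $m$ coordinates at random with $k$ colors. Let row $i$ keep the coordinates of color $i$, and fill its other entries with fresh signs. With probability $k!/k^k\ge e^{-k}$ the secret coordinates have distinct colors, and we obtain row examples. Candidate secrets can be tested on fresh examples. So, at the cost of $2^{O(k)}$ repetitions, it suffices to recover $J$ from row examples.

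**The records.** A record consists of a class $s\in[\![N]\!]$ and a *payload* $x=(y,\ell)\in\{\pm1\}^{k\times m}\times\{\pm1\}^k$. Its *summary* is $w=(r,b)$, where $r_{ij}=\ell_iy_{ij}$ and $b=\prod_i\ell_i$. For each $\sigma\in[\![N]\!]$ we append the following coordinates, which are functions of $(s,x)$:

- the flag $\mathbf 1\{s=\sigma\}$;
- $\mathbf 1\{s\ne\sigma\text{ or }f=e\}$, for each payload bit $f$ and sign $e$;
- $\mathbf 1\{s=\sigma\text{ or }f=e\}$, for each summary bit $f$ and sign $e$.

Write $u_i=y_{i,j_i}$. For a function $G=\sum_{B\subseteq[\![k]\!]}G_B\prod_{i\in B}u_i$, let $|G|_1=\sum_B|G_B|$. This norm is submultiplicative and dominates the supremum norm. The next lemma is proved in A.6.

**Lemma 4.** *Fix $\sigma$, and suppose that:*

- *$s=\sigma$ has probability $q\in(0,1)$;*
- *given $s=\sigma$, the payload has density $h=\prod_i(1+\omega u_i)$ relative to the uniform law on a set $\mathcal X=\{\pm1\}^{k\times m}\times\mathcal X'$;*
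- *given $s\ne\sigma$, the summary has density $1+\delta\chi$.*

*Here $q$, $\mathcal X$ and $\omega,\delta\in(0,1)$ do not depend on $J$, and $\lambda:=|\mathcal W|/|\mathcal X|\le1/2$. For $\tau\in(0,1]$, define*

$$\xi=\frac{\lambda q}{1-q},\qquad h^-=\prod_i(1-\omega u_i),\qquad a=1+\tau(1-h^-),$$

$$F=a(1+\xi h),\qquad g=(\bar F-F)/\delta,\qquad G=\delta a+(1+\xi h)g,$$

*where $\bar F$ is the uniform mean of $F$. If $|a-1|_1+|g|_1\le1$ and $|G|_1\le1/2$, then some mechanism satisfies H2 with $\pi_{[\![d]\!]}=\lambda\tau h^-\mathbf 1\{s=\sigma\}$. Moreover, an observation can be generated from one row example, without knowing $J$, in time $2^{O(k)}\mathrm{poly}(m,N)$.*

**Regime (a).** Let $N=2^{4k}$, let $\mu$ be uniform on $(s,x)$, and take $T=y$ and $\Theta=[-1,1]^p$. With $\kappa=6$, we have $\Theta^+\subseteq[-3/2,3/2]^p$ and $\nabla^2A=\operatorname{diag}(\cosh^{-2}\theta_{ij})$. Since $\cosh^2(3/2)<6$, H1 holds.

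Let $\theta_\star$ equal $\operatorname{artanh}(1/2)$ at the positions $(i,j_i)$, and zero elsewhere. Then $r$ is uniform. Given $r$, the $\ell_i$ are independent with means $r_{i,j_i}/2$. The distributional conditions of Lemma 4 therefore hold for every $\sigma$, with

$$q=1/N,\qquad\omega=1/2,\qquad\delta=2^{-k},\qquad\lambda=2\delta.$$

Take $\tau=\delta^4$. We have $\xi\le\delta^4$ and $|h|_1=|h^-|_1\le1/\delta$, so $|a-1|_1$ and $|\xi h|_1$ are at most $\delta^3$. Hence, for $k\ge3$,

$$|F-1|_1\le3\delta^3,\qquad|g|_1\le3\delta^2,\qquad|G|_1\le2\delta.$$

So the lemma applies. Average its $N$ mechanisms over $\sigma$. The average satisfies H2 and can still be simulated. It has $\pi_{[\![d]\!]}\ge\lambda\tau2^{-k}/N\ge2^{-10k}$, which gives H3.

**Regime (b).** Let $N=2$ and $\beta=\operatorname{artanh}(1-1/k)\le\frac12\log(2k)$. Set $T=y/k^2$ in class 1 and $T=y$ in class 2. Take

$$\Theta=[-\beta,\beta]^p\cap\mathsf B(0,\beta\sqrt k),$$

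and let $\theta_\star$ equal $\beta$ at the positions $(i,j_i)$ and zero elsewhere. Within each class $\mu$ is uniform, except that class 1 has $\ell_4=\dots=\ell_k=1$. Choose $\mu(s=1)/\mu(s=2)=(\cosh\beta/\cosh(\beta/k^2))^k$, so that both classes have probability $1/2$ under $\theta_\star$.

Apply Lemma 4 with $\sigma=1$ and $\tau=1$. Here

$$\omega=\tanh(\beta/k^2),\qquad\delta=(1-1/k)^k\in[1/4,1/e],\qquad\lambda=\xi=1/4.$$

As $k\to\infty$, both $|h-1|_1$ and $|h^--1|_1$ tend to zero. So do $|a-1|_1$, $|g|_1$ and $|G-\delta|_1$. For large $k$ the lemma applies, and $\pi_{[\![d]\!]}\ge1/8$ on class 1. In particular $\mathbb E_\star\iota\ge1/16$.

On $\Theta^+$, the entries of $\theta$ are at most $2\beta+1$ in absolute value, and $\|\theta\|\le k^C$. The within-class covariances of $T$ thus lie between $k^{-C}I$ and $I$, and the class means differ by at most $2\|\theta\|$. This gives H1 with $\kappa\le k^C$.

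For an affine $f$ with slope $u$ and mean $m_1$ in class 1,

$$\mathbb E_\star[\iota f^2]\ge\tfrac1{16}\big(m_1^2+k^{-C}\|u\|^2\big),\qquad\mathbb E_\star f^2\le2m_1^2+k^C\|u\|^2.$$

This gives H3 with $\alpha\ge k^{-C}$.

**The reduction.** Given $(s,\ell)$, the entries of $y$ are independent, and each coordinate of a record depends on at most one of them. Enumerating $(s,\ell)$ therefore implements the samplers of H4 in time $2^{O(k)}\mathrm{poly}(m)$. The projections are explicit convex programs.

In both regimes the nonzero entries of $\theta_\star$ exceed $1/2$, so an estimate within $1/4$ determines $J$. Running the estimator on simulated observations proves assertion 1.

For assertion 2, the simulation turns each query into a $[-1,1]$-valued function of one row example. The $m^k$ characters $\chi$ are orthonormal. By Bessel's inequality, the expectation of the query differs by more than $\varsigma$ from its value under the uniform law for at most $1/\varsigma^2$ secrets.

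Fix the algorithm's random choices, and answer every query with that uniform value. These answers are valid for all but $Q/\varsigma^2$ secrets, and the resulting output is correct for at most one secret. For uniform $J$, the success probability is thus at most $(1+Q/\varsigma^2)/m^k$. $\square$

## A.3 Proof of Lemma 1

The Taylor series of $e^{f_\star/2}$ need not converge in $L^2$, so we re-expand it by the classical Euler transformation. Let $s=(1+2/\kappa)^{-1}$ and

$$\zeta(x)=\frac12+\frac1{2s}\cdot\frac{x-s}{1-sx},\qquad x_0=\frac{2s}{1+s^2}.$$

Then $\zeta(0)=0$ and $\zeta(x_0)=1$, and $1-x_0\ge(1-s)^2/2\ge1/(2\kappa^2)$. On the unit circle, $\operatorname{Re}\zeta\in[-1/\kappa,1+1/\kappa]$ and $|\zeta|\le2$.

Expand $e^{\zeta(x)t/2}=\sum_{j\ge0}Q_j(t)x^j$. Since $\zeta(0)=0$, each $Q_j$ is a real polynomial of degree at most $j$. By Cauchy's estimate, its coefficients are at most $1$ in absolute value. Parseval's identity on the unit circle, together with (6), gives

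$$\sum_j\mathbb E_0Q_j(f_\star)^2\le V.$$

Put $Q=\sum_{j\le\nu}x_0^jQ_j$. By Cauchy–Schwarz, for large $C_2$,

$$\mathbb E_0\big(e^{f_\star/2}-Q(f_\star)\big)^2\le V\sum_{j>\nu}x_0^{2j}\le2\kappa^2Ve^{-\nu/\kappa^2}\le\eta^2.$$

By H1, the coefficient vector of $f_\star$ has norm at most $3\kappa^2p^2$. The coefficients of $Q$ are bounded by $\nu+1$. Hence $Q(f_\star)=\langle w,v\rangle$ with $\|w\|\le W$. $\square$

## A.4 Proof of Lemma 2

Let $\Sigma=\mathbb E_0vv^\top$. By (3), $\mathbb E_0\|v\|^4\le(C\kappa p\nu)^{4\nu}$. Chebyshev's inequality gives, with probability at least $0.99$,

$$\Sigma\preceq H\preceq\Sigma+\eta W^{-2}I.$$

Condition on such an $H$. Then $\mathbb E_0\phi\phi^\top\preceq I$, and for all $\rho,\rho'\in\mathcal K$,

$$\mathbb E_0h_\rho\le1+2\eta,\qquad|h_\rho-h_{\rho'}|\le(D/\eta)\|\rho-\rho'\|\,h_{\rho'}.\tag{9}$$

Write $\tilde h$ for the average of $h$ over the $M$ imputations of an observation. Up to a term free of $\rho$, objective (2) equals

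$$\Delta(\rho)=\frac1{n'}\sum_i\log\frac{\bar h_\star(O_i)}{\tilde h_\rho(O_i)}.$$

**A uniform lower bound.** We use the square-root likelihood argument, as in Wong & Shen (1995). On complete records $\bar h=h$, so $\mathsf d(h)\le\mathbb E_0(\bar h^{1/2}-\bar h_\star^{1/2})^2$. Jensen's inequality over the imputations then gives

$$\mathbb E_\star(\tilde h_\rho/\bar h_\star)^{1/2}\le\mathbb E_0(\bar h_\rho\bar h_\star)^{1/2}\le1+\eta-\mathsf d(h_\rho)/2.$$

By Markov's inequality, $\Delta(\rho)\le\mathsf d(h_\rho)-3\eta$ has probability at most $e^{-n'\eta/2}$.

Take a union bound over an $(\eta^2/D)$-net of $\mathcal K$ with at most $(3D/\eta^2)^{D^2}$ points. By (9), moving from a net point to a point within $\eta^2/D$ of it lowers $\Delta$ by at most $\eta$, and changes $\mathsf d$ by at most $8\eta$. So, with probability at least $0.99$,

$$\Delta(\rho)\ge\mathsf d(h_\rho)-12\eta\quad\text{for all }\rho\in\mathcal K.\tag{10}$$

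**A good feasible point.** The vector $w$ of Lemma 1 satisfies $w^\top Hw\le(1+\eta)^2+\eta\le1+4\eta$. Hence

$$\rho^\circ=\frac{H^{1/2}ww^\top H^{1/2}}{1+4\eta}\in\mathcal K,\qquad h^\circ:=h_{\rho^\circ}=\eta+\frac\eta D\|\phi\|^2+\frac{\langle w,v\rangle^2}{1+4\eta},$$

and $\mathbb E_0|h^\circ-h_\star|\le C\eta$.

Next, truncate $h_\star$ at $B=(V/\eta)^\kappa$. Bounding the truncated part by its variance and the remainder by (6) gives

$$\mathbb E_0|\tilde h_\star-\bar h_\star|\le\sqrt{B/M}+2VB^{-1/\kappa}\le3\eta.$$

Therefore $Y=\bar h_\star/\tilde h^\circ$ satisfies

$$\mathbb E_\star(1-1/Y)_+^2\le\mathbb E_\star(1-1/Y)_+=\mathbb E_0(\bar h_\star-\tilde h^\circ)_+\le C\eta.$$

We also have $\log_+Y\le(1-1/Y)_+(1+\log_+Y)$ and $Y\le\bar h_\star/\eta$. By Cauchy–Schwarz and (7), $\mathbb E_\star\log_+Y\le C\Lambda\sqrt\eta$. Thus $\Delta(\rho^\circ)\le C\Lambda\sqrt\eta$ with probability at least $0.99$. Combining (10) with $\Delta(\hat\rho)\le\Delta(\rho^\circ)+\eta$ proves the lemma. $\square$

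## A.5 Proof of Lemma 3

Differentiation gives

$$\nabla^2\mathcal L(\theta;O)=\operatorname{Cov}_\theta(T)-\operatorname{Cov}_\theta(T\mid O)\preceq\kappa I\quad\text{on }\Theta^+.\tag{11}$$

**(i)** Fix $\theta\in\Theta\cap\mathsf B(\theta_\star,R)$ and a unit vector $u$. Let $X=\langle u,T-\nabla A(\theta)\rangle$ and $Y=\operatorname{Var}_\theta(X\mid O)$. Since $Y$ vanishes on complete records,

$$\mathbb E_\theta X^2-\mathbb E_\theta Y\ge\mathbb E_\theta[\iota X^2].$$

Under $\theta$, both $Y$ and $\iota X^2$ have second moment at most $C\kappa^4$. Moreover,

$$\chi^2(P_{\theta_\star}\|P_\theta)=e^{A(2\theta_\star-\theta)-2A(\theta_\star)+A(\theta)}-1\le2\kappa R^2.$$

Changing the measure to $\theta_\star$ therefore moves each of their means by at most $C\kappa^{5/2}R\le\alpha/(4\kappa)$. With H3 and (4), we obtain

$$\mathbb E_\theta X^2-\mathbb E_\star Y\ge\alpha/(2\kappa).\tag{12}$$

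To pass to the sample, let $U=\|T-\nabla A(\theta_\star)\|$ and $K=200n5^p$. Call an observation $o$ *good* if $\mathbb E_\star[e^{U/(2\kappa)}\mid o]\le K$. By (3), all $n$ observations are good with probability at least $0.99$. For good $o$ and $\|\theta-\theta_\star\|\le1/(4\kappa)$, Jensen's inequality gives

$$\mathbb E_\theta[e^{U/(4\kappa)}\mid o]\le\frac{\mathbb E_\star[e^{U/(2\kappa)}\mid o]}{\mathbb E_\star[e^{-U/(4\kappa)}\mid o]}\le K^2.$$

Hence $\mathbb E_\theta[U^j\mid o]\le b^j$ for $j\le3$, and the same holds without conditioning. The second and third derivatives of $\mathcal L(\cdot\,;o)$ are differences of central moments. So $u^\top\nabla^2\mathcal L(\theta;o)u$ is $Cb^3$-Lipschitz in $(\theta,u)$.

The variable $Y\mathbf 1\{O\text{ good}\}$ lies in $[0,b^2]$ and has mean at most $\mathbb E_\star Y$. By Hoeffding's inequality, its sample average exceeds $\mathbb E_\star Y+\alpha/(8\kappa)$ with probability at most $\exp\{-n\alpha^2/(32\kappa^2b^4)\}$. Take a union bound over a net of pairs $(\theta,u)$ with mesh $\alpha/(C\kappa b^3)$, which has at most $(C\kappa b^3/\alpha)^{2p}$ points. Together with (12), this proves (i) with probability at least $0.98$.

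**(ii)** Let $\theta\in\Theta^+$ with $\|\theta-\theta_\star\|\ge R/8$. Put $f=\log(dP_\theta/dP_{\theta_\star})$ and $\sigma^2=\mathbb E_\star f^2$, so that $\sigma^2\ge R^2/(64\kappa)$ by (4).

By H3, $\mathbb E_\star[\iota f^2\mathbf 1\{f^2\ge\alpha\sigma^2/2\}]\ge\alpha\sigma^2/2$. By Cauchy–Schwarz and (4), the event $\{\iota=1,\ f^2\ge\alpha\sigma^2/2\}$ has probability at least $\alpha^2/(C\kappa^6)$. Then (8) yields

$$\mathbb E_\star[\iota(e^{f/2}-1)^2]\ge\gamma:=(\alpha/\kappa)^C.$$

By H2, $e^{\mathcal L(\theta_\star;O)-\mathcal L(\theta;O)}$ is a likelihood ratio, and it equals $e^f$ on complete records. Its square root therefore has mean at most $1-\gamma/2$. By Markov's inequality,

$$\mathcal L(\theta)>\mathcal L(\theta_\star)+\gamma/2\tag{13}$$

with probability at least $1-e^{-n\gamma/4}$.

Cover $\Theta$ by grid cubes that meet it and have diameter $\xi=\min\{R/8,\sqrt{\gamma/\kappa}\}$. These cubes lie in $\Theta^+$ and have at most $(C\kappa p^{3/2}/\xi)^p$ vertices. With probability at least $0.99$, (13) holds at every vertex at distance at least $R/8$ from $\theta_\star$.

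Now let $\theta\in\Theta$ with $\|\theta-\theta_\star\|>R/4$. Every vertex of its cube satisfies (13). By (11), $\mathcal L-\frac\kappa2\|\cdot-\theta\|^2$ is concave on that cube, so it attains its minimum at a vertex. Hence

$$\mathcal L(\theta)>\mathcal L(\theta_\star)+\gamma/2-\kappa\xi^2/2\ge\mathcal L(\theta_\star),$$

and $\theta$ is not a minimizer. $\square$

## A.6 Proof of Lemma 4

**The mechanism.** For $(x,w)\in\mathcal X\times\mathcal W$, let $S(x,w)$ consist of the appended coordinates for $\sigma$ whose signs $e$ match the bits of $x$ and $w$. These coordinates all equal one exactly on the event

$$E(x,w)=\{s=\sigma,\ \text{payload}=x\}\cup\{s\ne\sigma,\ \text{summary}=w\}.$$

The mechanism uses these patterns, the complete pattern, and the pattern showing only the flag:

$$\pi_{S(x,w)}=\frac{a(x)+\chi(w)g(x)}{|\mathcal X|}\,\mathbf 1_{E(x,w)},$$

$$\pi_{[\![d]\!]}=\lambda\tau h^-\,\mathbf 1\{s=\sigma\},\qquad\pi_{\rm flag}=\big(1-\lambda(1+\tau)\big)\mathbf 1\{s=\sigma\}.$$

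Each weight is nonnegative and depends only on the coordinates that its pattern shows. The uniform means of $a$, $g$ and $\chi$ are $1$, $0$ and $0$. For a record with $s\ne\sigma$, summing over $x$ therefore gives total weight $1$. For a record with $s=\sigma$, summing over $w$ gives $\lambda a$, and the total is

$$\lambda a+\lambda\tau h^-+1-\lambda(1+\tau)=1.$$

Thus H2 holds.

**The observed law.** The flag is reported with probability $q(1-\lambda(1+\tau))$. Since $hh^-=(1-\omega^2)^k$, a complete record appears with probability $q\lambda\tau(1-\omega^2)^k$, and its payload is uniform. Neither case depends on $J$.

The event $E(x,w)$ has probability $(1-q)(1+\xi h+\delta\chi)/|\mathcal W|$. Since $\chi^2=1$,

$$(a+\chi g)(1+\xi h+\delta\chi)=F+\delta g+\chi G=\bar F+\chi G.$$

So some pattern $S(x,w)$ is reported with probability $(1-q)\bar F$. Given this, $(x,w)$ has density $1+\chi(w)G(x)/\bar F$ relative to the uniform law. Here $\bar F\ge1$, and neither $\bar F$ nor the coefficients $G_B$ depend on $J$.

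**The simulation.** It remains to sample from that density. Take a row example $(r',b')$, and draw $x=(y,\ell)$ uniformly from $\mathcal X$. Choose $B\subseteq[\![k]\!]$ with probability $2|G_B|/\bar F$. These probabilities sum to at most one.

If $B$ is chosen, obtain $r$ by multiplying each row $i\in B$ of $r'$ entrywise by row $i$ of $y$, and set $b=\operatorname{sign}(G_B)\,b'$. Given $x$, the pair $w=(r,b)$ then has density

$$1+\tfrac12\operatorname{sign}(G_B)\,\chi(w)\prod_{i\in B}u_i .$$

If no set is chosen, draw $w$ uniformly. Averaging over these choices gives exactly $1+\chi G/\bar F$. The procedure never uses $J$, and the $2^k$ coefficients $G_B$ can be computed in time $2^{O(k)}$. $\square$
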